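\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathfrak p}
\DeclareMathOperator{\mr}{mr}
\title{Conjoined Columns and the Limit of Decomposition\\ for Low-rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum rank of an incomplete matrix can be found piece by piece, over any field, when the pieces share a single row or column. We determine how far this approach extends. If the graph of known entries has treewidth two, the minimum rank is computed with a linear number of field operations and is unchanged by field extension. At treewidth three, the existence of a rank-two completion is NP-hard over every field of characteristic zero, even when all known entries are $0$ or $1$. It is undecidable over $\F_2(t)$, and over every infinite finitely generated field that is not a number field. Given a weak form of the $abc$ conjecture and the recent negative solution of Hilbert's tenth problem over $\Q$, it is undecidable over $\Q$ too. The undecidable instances are chains of pieces from a fixed finite list, each sharing just two columns with the next.
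\end{abstract}

\section{Introduction}

Suppose that some entries of a matrix $M$ over a field $\F$ are known, and that we want the least rank $\mr M$ of a completion. Ma and Cheng \cite{MC} proposed to cut $M$ into pieces and complete them separately. If the pieces share one \emph{conjoined} column, they showed that each piece need only report its minimum rank and one bit, called $zero$, which says whether that column vanishes in every optimal completion \cite[Theorem 4.1]{MC}. Their rule is the same over every field. What replaces this bit when two columns are conjoined? And how many conjoined rows and columns can a method tolerate, if it is to work over every field? The natural measure for the second question is the treewidth of the graph of known entries, which we call the \emph{width} of $M$.

For unrestricted patterns, rank one is easy \cite{CJRW}, while rank three is NP-hard \cite{Pe} and, by a theorem of Shitov \cite{Sh}, as hard as solving polynomial equations over $\F$. These reductions do not bound the width. Fully known bands are solved over any field \cite{Wo}. Over a fixed finite field, bounded width is tractable by dynamic programming \cite{Fr}. Perles and Weinstein \cite{PW} give sharper running times for related graphs, and encode circuits in $v$ unknowns with a width of order $\sqrt v$. The $4\times4$ pattern with unknown diagonal, which has width three, can have different minimum ranks over $\R$ and $\mathbb C$ \cite[Example 3.1]{BBS}. We know of no earlier result locating the width at which completion over infinite fields becomes hard.

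In this paper, we show that the limit lies between width two and width three. The bit is replaced by the set of possible ratios of the two conjoined columns. At width two this set is empty, a point, or all of $\F^*$, and there is a fast algorithm for all fields. At width three it can be any Diophantine subset of $\F^*$, over $\R$, $\mathbb C$ and many other fields. Over fields such as $\F_2(t)$ and $\Q(t)$, every polynomial system, and hence every completion problem, reduces to rank two and width three. For these fields this strengthens Shitov's theorem, and neither the rank nor the width can be lowered.

Section \ref{s:real} sets up notation and the basic properties. Section \ref{s:two} treats width two. Section \ref{s:three} shows that matrices of width three can run programs on two numbers, and deduces the results for $\R$ and $\mathbb C$. Section \ref{s:chain} uses an injective polynomial, which we call a code, to keep a whole system of equations in one of these numbers. Section \ref{s:code} constructs codes and proves undecidability.

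\section{Realizations of an Incomplete Matrix}\label{s:real}

A \emph{line} is a row or a column. The graph of $M$ has the lines as vertices and the known entries as edges. A \emph{tree decomposition} is a tree of sets of lines, called bags, such that the two lines of each known entry share a bag and the bags containing any given line form a nonempty subtree. Its width is the largest size of a bag minus one. The width of $M$ is the least width of such a decomposition.

A \emph{realization} of $M$ in $\F^r$ assigns a vector to each column and a linear form to each row, so that each known entry is the value of its row on its column. We use the same letter for a line and for its vector or form. As in \cite{MC}, a line is \emph{junk} if it has no nonzero known entry. We will use two properties:
\begin{align}
&\mr M\le r\iff M\text{ has a realization in }\F^r,\label{e:real}\\
&\mr M\text{ is unchanged when junk lines are deleted.}\label{e:junk}
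\end{align}
The first is rank factorization. The second holds because a junk line can be realized by zero \cite[Theorem 2.1]{MC}. The next bound is the analogue of a known one for positive semidefinite completion \cite{LV}.

\begin{lem}\label{l:bound}
If $M$ has width $w$, then $\mr M\le w+1$.
\end{lem}
\begin{proof}
Root the decomposition and realize the lines in $\F^{w+1}$ in order of the depth of their topmost bag. We keep the realized columns of each bag independent, and likewise the rows. Let $c$ be the next line, say a column. Every earlier line that shares a bag with $c$ lies in its topmost bag. So these lines are $i$ independent rows and $j$ independent columns with $i+j\le w$. The known entries confine $c$ to a nonempty affine space of dimension at least $w+1-i>j$. Choose $c$ in this space and outside the span of the $j$ columns.
\end{proof}

\subsection{Conjoined Columns}

To \emph{conjoin} matrices $A$ and $B$ is to identify a tuple of columns of $A$ with a tuple of columns of $B$. All other lines stay distinct, and all new entries are unknown. The group $GL_r(\F)$ acts on realizations by change of basis.

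\begin{lem}\label{l:glue}
If realizations of $A$ and $B$ put the conjoined tuple in the same orbit, then after a change of basis in $B$ they form a realization of the conjoined matrix. If the tuple lies within a bag of a decomposition of width at most $3$ on each side, then the conjoined matrix has a decomposition with the same bags.
\end{lem}
\begin{proof}
Change basis so that the two tuples agree. For the second statement, join the two bags by an edge.
\end{proof}

One column has two orbits, zero and nonzero, which accounts for the bit of \cite{MC}. Two columns $u,v$ have one orbit $v=\lambda u\ne0$ for each $\lambda\in\F^*$, and at most four others. From now on realizations are in $\F^2$ unless we say otherwise.

\begin{definition}
Suppose that columns $u,v$ of $A$ are nonzero and proportional in every realization. Their \emph{ratio set} is the set of $\lambda$ such that $v=\lambda u$ in some realization. A subset of $\F^*$ is \emph{narrow} if it is such a ratio set for a matrix having a decomposition of width at most $3$ with $u,v$ in one bag.
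\end{definition}

A subset of $\F$ is \emph{Diophantine} if it is the set of values of one unknown in the solutions over $\F$ of a system of polynomial equations. Every ratio set is Diophantine.

We write $[u\mapsto\alpha,\ v\mapsto\beta]$ for a new row whose only known entries are those shown. On three columns $u,v,f$, the rows
\[
[u\mapsto0,\ v\mapsto0,\ f\mapsto1],\qquad[u\mapsto1],\qquad[v\mapsto1]
\]
show that $\F^*$ is narrow. Adding $[u\mapsto1,\ v\mapsto\lambda]$ shows that $\{\lambda\}$ is narrow. If $A$ is narrow then so is $\{1/\lambda:\lambda\in A\}$, by exchanging $u$ and $v$.

\section{Width Two}\label{s:two}

\begin{definition}
The \emph{position} of an ordered pair $(s,t)$ of nonzero realized lines is an element of $\F^*\cup\{*\}$. For two columns or two rows, it is $\lambda$ if $t=\lambda s$, and $*$ if they are independent. For a row and a column, it is the value of the row on the column if that is nonzero, and $*$ otherwise.
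\end{definition}

Once the kinds of $s$ and $t$ are fixed, each position is a single orbit of $GL_2(\F)$.

\begin{thm}\label{t:two}
Let $M$ have $n$ lines and width at most two. Then $\mr M$ can be computed with $O(n)$ field operations, and it is the same over every extension of $\F$.
\end{thm}
\begin{proof}
Delete the junk lines, by \eqref{e:junk}. If nothing is left, then $\mr M=0$. Otherwise every remaining line is nonzero in every realization. To test for a realization in $\F^1$, give one line of each component the value $1$, propagate along a spanning tree, and check all known entries; a known zero makes the test fail. By Lemma \ref{l:bound}, it remains to test for a realization in $\F^2$.

Label each edge with the set of positions allowed to its ends. At the start each label has one element. Given the positions of $(s,z)$ and $(z,t)$, the possible positions of $(s,t)$ are as follows, where $\lambda,\mu\in\F^*$.
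\[
\begin{array}{l|cccc}
s,\ z,\ t&(\lambda,\mu)&(\lambda,*)&(*,\mu)&(*,*)\\\hline
\text{column, column, column}&\{\lambda\mu\}&\{*\}&\{*\}&\F^*\cup\{*\}\\
\text{column, row, column}&\{\mu/\lambda,*\}&\{*\}&\{*\}&\F^*\\
\text{column, column, row}&\{\mu/\lambda\}&\{*\}&\F^*\cup\{*\}&\F^*
\end{array}
\]
In the first row, the last entry is attained by $t=\nu s$ and $t=s+z$. In the second, the first entry comes from $t\in(\mu/\lambda)s+\ker z$ and the last from $s,t\in\ker z$. In the last two entries of the third, $s,z$ is a basis, so $t(s)$ is free subject to $t\ne0$. The other entries are immediate. The remaining kinds follow by transposing or by reversing the triple.

We now apply three reductions, each of which preserves solvability in nonzero lines.
\begin{enumerate}
\item Replace parallel edges by one edge, and intersect their labels.
\item Delete an isolated line, or a line on a single edge with nonempty label. This is valid because $GL_2(\F)$ is transitive on nonzero vectors and on nonzero forms.
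\item Replace a line $z$ of degree two, with distinct neighbors $s,t$, by an edge $st$. Its label is the union of the table entries allowed by the two old labels. This is valid because positions are orbits.
\end{enumerate}
The graph remains a minor of the original one, and a nonempty simple graph of treewidth at most two has a vertex of degree at most two. There are at most $2n$ edges, so after $O(n)$ reductions either a label is empty or no line remains. A realization exists exactly in the latter case.

By the table, the part of each label in $\F^*$ is always empty, one element, or everything. We store it in this symbolic form, with one bit for $*$. Each reduction then takes $O(1)$ field operations. The same symbolic computation is valid over every extension of $\F$, and so is the test for rank one.
\end{proof}

\begin{rem}
If $u,v$ share a bag of a decomposition of width two, we may join them by an edge allowing all positions. While other lines remain, one of them has degree at most two after parallel edges are merged. Hence the ratio set is empty, a point, or $\F^*$.
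\end{rem}

\section{Width Three}\label{s:three}

We do arithmetic with configurations of vectors, in the manner of von Staudt. The difficulty is that only three columns may pass from one step to the next.

\begin{definition}
A \emph{frame} is a triple $(a,b,c)$ of pairwise independent vectors in $\F^2$. Its \emph{state} is the pair $(x,y)\in(\F^*)^2$ with $c=xa+yb$. A \emph{gadget} is a matrix with an input triple and an output triple of columns, which may overlap, such that
\begin{itemize}
\item both triples are frames in every realization;
\item in some decomposition of width at most $3$, each triple lies within a bag.
\end{itemize}
The gadget \emph{performs} the relation formed by the pairs (input state, output state) of its realizations.
\end{definition}

Two frames are in the same orbit exactly when they have the same state. By Lemma \ref{l:glue}, conjoining the output of one gadget with the input of another composes their relations. Exchanging input and output reverses the relation.

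A \emph{program} is a finite sequence of the instructions below or their reverses. A \emph{run} is a sequence of states, starting anywhere, that obeys the instructions. Both numbers must stay nonzero: a step that would produce zero is not allowed.

\begin{lem}\label{l:instr}
Let $A$ be a narrow set, and let $Q$ be a program performed by a gadget. Each of the following instructions is performed by a gadget.
\begin{enumerate}
\item Swap $x$ and $y$.
\item $y\gets wy$, for some $w\in A$.
\item $y\gets y+w$, for some $w\in A$.
\item Test $y\in A$.
\item $y\gets(1-x)y$.
\item $y\gets\mu y$, for some $\mu\ne0,1$ such that $Q$ has a run starting at $(x,\mu)$.
\end{enumerate}
Hence every program is performed by a gadget.
\end{lem}
\begin{proof}
The input is $(a,b,c)$, and $d,e$ are new columns. For all distinct $p,q$ in the input triple, and likewise in the output triple, add the row $[p\mapsto1,\ q\mapsto0]$. These rows can be realized exactly when both triples are frames. To \emph{put $A$ on} a pair of columns is to conjoin there a matrix witnessing that $A$ is narrow.

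1. Take $(b,a,c)$ as output.

2. Put $A$ on $(d,b)$, so that $b=wd$. Then $c=xa+wyd$, and the output is $(a,d,c)$.

3. Put $A$ on $(b,e)$, so that $e=wb$. Add the rows
\[
[c\mapsto1,\ e\mapsto0,\ d\mapsto1],\qquad[c\mapsto0,\ e\mapsto1,\ d\mapsto1].
\]
As $c,e$ are independent, they say exactly that $d=c+e=xa+(y+w)b$. The output is $(a,b,d)$.

4. Put $A$ on $(b,e)$ and add $[a\mapsto0,\ c\mapsto1,\ e\mapsto1]$. This row has value $1/y$ on $b$, so it says exactly that $e=yb$. The output is $(a,b,c)$.

5. Add the rows
\[
[b\mapsto0,\ a\mapsto1,\ d\mapsto1],\qquad[a\mapsto0,\ c\mapsto1,\ d\mapsto1].
\]
They say exactly that $d=a+yb$. Then $c=xd+(1-x)yb$, and the output is $(d,b,c)$.

6. Add $[b\mapsto0,\ c\mapsto1,\ d\mapsto1]$, which says that $d=xa+\mu yb$ for some $\mu$. The output is $(a,b,d)$. We also have
\[
d=x(1-\mu)a+\mu c.
\]
So $(a,c,d)$ is a frame exactly when $\mu\ne0,1$, and its state is then $(x(1-\mu),\mu)$. Conjoin it with the input of a gadget for the program
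\[
\text{swap};\quad y\gets y/(1-x);\quad\text{swap};\quad Q.
\]
The first three steps turn that state into $(x,\mu)$, as required.

For the width, use the bag $\{a,b,c\}$ in case 1, the bag $\{a,b,c,e\}$ in case 4, and the bag $\{a,b,c,d\}$ otherwise. In case 3 add the adjacent bag $\{b,c,d,e\}$. Each new row has its known entries in at most three columns of one bag, and gets a leaf bag together with these columns. Every conjoined tuple lies within a bag, so Lemma \ref{l:glue} applies.
\end{proof}

\begin{definition}
The \emph{link} of a program $P$ is the gadget for
\[
\text{test }y\in\F^*;\quad P;\quad y\gets1\cdot y;\quad\text{test }y\in\F^*.
\]
Its \emph{input pair} and \emph{output pair} are the columns $(b,e)$ of the first and last tests. A \emph{chain} is a sequence of links, with each output pair conjoined to the next input pair.
\end{definition}

The step $y\gets1\cdot y$ makes the two pairs disjoint. Their ratios are the first and last values of $y$. Thus the \emph{output set} of $P$, that is, the set of last values of $y$ over all runs, is narrow. By Lemma \ref{l:glue}, a chain has width at most $3$. It has a realization exactly when its programs have runs in which each starts with the value of $y$ left by the previous one.

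\subsection{Derived Instructions}

By swapping, we may apply any instruction to $x$. \emph{Guess $x$} means $x\gets wx$ with $w\in\F^*$. For $x\ne1$, three more operations are available.
\begin{itemize}
\item $x\gets1-x$: multiply $x$ by $-1$, then add $1$.
\item $y\gets xy$, and its reverse: perform $x\gets1-x$, instruction 5, and $x\gets1-x$.
\item $y\gets y+\gamma x^k$ for $\gamma\ne0$: divide $k$ times by $x$, add $\gamma$, and multiply $k$ times by $x$. This is allowed exactly when the result is nonzero.
\end{itemize}
Narrow sets are closed under intersection and scaling. Every cofinite subset of $\F^*$ is narrow, because the steps $y\gets y-\lambda$; $y\gets y+\lambda$ exclude just the value $\lambda$.

\begin{lem}\label{l:entries}
Let $\{0,1\}\subset\Sigma\subset\F$. If a construction starts from $\F^*$ and from singletons in the subfield generated by $\Sigma$, it can be carried out with all known entries in $\Sigma$.
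\end{lem}
\begin{proof}
Entries other than $0,1$ occur only in the matrices for singletons. The elements $\lambda$ for which $\{\lambda\}$ can be obtained with entries in $\Sigma$ include $\Sigma\setminus\{0\}$. They are closed under products, inverses and nonzero sums. They include $-1$: outside characteristic two, apply instruction 5 to the state $(2,1)$.
\end{proof}

\begin{lem}\label{l:poly}
For each nonconstant $f\in\F[X]$ there is a finite set $E$ with the following property. For every cofinite $D\subset\F\setminus E$, some program performs ``test $x\in D$; $y\gets f(x)y$''.
\end{lem}
\begin{proof}
Write $f=\sum_{i=1}^r\gamma_iX^{k_i}$ with distinct $k_i$ and nonzero $\gamma_i$. Let $E$ consist of $0$, $1$, the roots of $f-1$, and the roots of the $r$ partial sums. Let $Q$ subtract $\gamma_ix^{k_i}$ from $y$ for $i=r,\dots,2$, divide by $x^{k_1}$, and test $y=\gamma_1$. For $x\notin E$, it has a run from $(x,\mu)$ exactly when $\mu=f(x)$. Test $x\in D$ and apply instruction 6.
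\end{proof}

\subsection{Real and Complex Matrices}

\begin{thm}\label{t:np}
Over any field of characteristic zero, it is NP-hard to decide whether $\mr M\le2$ for matrices of width at most three with known entries in $\{0,1\}$.
\end{thm}
\begin{proof}
The roots of $x(1-x)=-2$ are $-1$ and $2$. So the program
\[
\text{test }y=1;\quad y\gets xy;\quad y\gets(1-x)y;\quad\text{test }y=-2;\quad\text{swap};\quad y\gets y+2
\]
has output set $\{1,4\}$. For a positive integer $k$, doubling and adding $1$ give $\{k\}$, and hence $\{k,4k\}$, by a matrix with $O(1+\log k)$ lines. Lemma \ref{l:entries}, applied to the constants $-1$ and $\pm2$, makes all known entries $0$ or $1$.

Let $k_1,\dots,k_n,T$ be positive integers. Test $y=1$, add an element of $\{k_i,4k_i\}$ for each $i$, and test $y=1+\sum k_i+3T$. All partial sums are positive integers. So a run exists exactly when some subfamily of the $k_i$ has sum $T$. This is a polynomial-time reduction from Subset Sum.
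\end{proof}

\begin{thm}\label{t:rc}
If $\F$ is $\R$ or is algebraically closed, the narrow sets are exactly the Diophantine subsets of $\F^*$.
\end{thm}
\begin{proof}
Let $S\subsetneq\F^*$ be Diophantine. After scaling we may assume $1\notin S$.

If $\F$ is algebraically closed, $S$ is finite or cofinite by Chevalley's theorem. Only the finite case remains. Put $f=\prod_{s\in S}(X-s)$. Test $y=\gamma$, add the monomials of $f(x)$ one at a time, test $y=\gamma$, and swap. If $\gamma\ne0$ is chosen so that no intermediate value vanishes for $x\in S$, the output set is $S$.

If $\F=\R$, then $S$ is a finite union of points and intervals by Tarski's theorem. So $S=\{f\ge0\}\setminus E$ for a nonzero polynomial $f$ and a finite set $E\supset\{0,1\}$. For $x\ne0,1$, the values of $x(1-x)$ and of $x^2$ form narrow sets with intersection $(0,1/4]$. Hence $[1,\infty)$ is narrow. Let $C$ be the sum of the absolute values of the coefficients of $f$. Starting from $y=1$, add $Cx^{2i}$ for $0\le i\le\deg f$, add the monomials of $f(x)$, and subtract the terms $Cx^{2i}$ again. If $f(x)\ge0$, all these partial sums are positive. Now test $y\in[1,\infty)$, swap, and test $y\notin E$. The output set is $S$.
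\end{proof}

\begin{rem}
With one conjoined column, the formula of \cite{MC} shows that $\mr M$ is already attained on two of the pieces. With two conjoined columns, no bounded number of pieces suffices. Take $S\subset\R^*$ of size $n\ge2$ and conjoin $n$ pieces with ratio sets $S\setminus\{s\}$, $s\in S$, along the same pair. Any $n-1$ of them have a rank-two completion, but all $n$ do not.
\end{rem}

\section{Chains}\label{s:chain}

\begin{definition}
A \emph{code} for an infinite field $\F$ consists of an integer $N\ge1$ and polynomials $f_1,f_2,f_3\in\F[X]$ such that
\begin{equation}\label{e:code}
(m,a_1,a_2,a_3)\longmapsto m^Nf_1(a_1)f_2(a_2)f_3(a_3)
\end{equation}
is an injective map from $(\F^*)^4$ to $\F^*$.
\end{definition}

For a finite set $K\subset\F^*$, a \emph{system over $K$} is a finite set of equations written with unknowns, $0$, $1$, elements of $K$, and $+,-,\times$. We first move its solutions away from the finitely many values at which our instructions fail.

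\begin{lem}\label{l:normal}
A system over $K$ in unknowns $u_i$ can be converted in polynomial time into equations of the forms
\begin{equation}\label{e:forms}
v_k=v_iv_j,\qquad v_k=(1-v_i)v_j,\qquad v_k=\kappa v_j\quad(\kappa\in K\cup\{\pm1\}),
\end{equation}
whose unknowns include $\omega$ and one unknown $U_i$ for each $u_i$, with the following properties. For every cofinite $D\subset\F^*$, each solution in $D$ gives a solution $u_i=U_i-\omega$ of the original system. Conversely, each original solution arises from a solution in $D$ for all but finitely many values of $\omega$.
\end{lem}
\begin{proof}
By naming intermediate results, we may assume that each equation is $u+u'-u''=0$, $uu'-u''=0$, or $u-\kappa=0$ with $\kappa\in K\cup\{1\}$. Substitute $u=U-\omega$, multiply by $\omega$, and expand without collecting terms. Each equation becomes $\tau_1+\dots+\tau_r=0$, where $\tau_j$ is a product of $\omega$, at most two more unknowns, and constants from $K\cup\{-1\}$.

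Introduce unknowns for the partial products of each $\tau_j$, starting from $\omega$, and likewise for $\sigma_0=\omega^4$. Then impose
\[
\sigma_{j-1}=s_j\sigma_j,\qquad\tau_j=(1-s_j)\sigma_j\quad(1\le j\le r),\qquad\sigma_r=\sigma_0.
\]
These give $\sigma_j=\sigma_{j-1}+\tau_j$ and hence $\sum\tau_j=0$. As $\omega\ne0$, the original equation follows.

Conversely, fix an original solution and regard $\omega$ as a variable. The $U_i$ and the partial products are nonconstant polynomials in $\omega$. The partial sums $\sigma_{j-1},\sigma_j$ are distinct monic polynomials of degree four, so their quotient $s_j$ is nonconstant too. A nonconstant rational function takes values in $D$ at all but finitely many points.
\end{proof}

\begin{thm}\label{t:chain}
Suppose that $\F$ has a code.
\begin{enumerate}
\item For each finite $K\subset\F^*$ there is a finite list of links with the following property. From any system over $K$ one can compute in polynomial time a chain $M$ of these links such that $\mr M\le2$ if and only if the system has a solution in $\F$.
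\item The narrow sets are exactly the Diophantine subsets of $\F^*$.
\end{enumerate}
\end{thm}
\begin{proof}
We use the familiar representation of a tape by two stacks. The number $y$ will have the form \eqref{e:code}, where $a_1$ is the scanned cell, $a_2$ and $a_3$ hold the tape to its left and right, and $m$ is a running product.

\emph{Reading a code.} The $f_i$ are injective on $\F^*$, so they are nonconstant. Fix a cofinite $D\subset\F\setminus\{0,1\}$ for which Lemma \ref{l:poly} applies to all three. The instructions $y\gets f_i(x)^{\pm1}y$ include the test $x\in D$. For $I\subset\{1,2,3\}$ put
\[
W_I=\Big\{\prod_{i\in I}f_i(a_i):a_i\in D\Big\},\qquad V_I=\{m^Nw:m\in\F^*,\ w\in W_I\}.
\]
These sets are narrow. For $W_I$, start from $y=1$ and, for each $i\in I$, guess $x$ and multiply by $f_i(x)$. For $V_I$, also guess $x$ and multiply by $x^N$, twice; every $m\ne0$ is a product of two elements other than $1$.

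By \eqref{e:code}, with $1$ in the unused places, a product $m^N\prod_{i\in I}f_i(a_i)$ with $I$ given determines $m$ and the $a_i$. This forces every guess in the following subprograms, where $\{s,s'\}=\{2,3\}$.
\begin{itemize}
\item \textsf{read}: guess $x$; $y\gets y/f_1(x)$; test $y\in V_{\{2,3\}}$; $y\gets f_1(x)y$.

On a number \eqref{e:code}, this leaves $y$ unchanged and sets $x=a_1$.
\item \textsf{push}$_s$: guess $x$; test $x\in W_{\{1,s\}}$; $y\gets y/x$; test $y\in V_{\{s'\}}$; $y\gets f_s(x)y$.

On a number \eqref{e:code}, this replaces the factor $f_1(a_1)f_s(a_s)$ by $f_s\big(f_1(a_1)f_s(a_s)\big)$.
\item \textsf{pop}$_s$: guess $x$; $y\gets y/f_s(x)$; test $y\in V_{\{s'\}}$; $y\gets xy$.

On $m^Nf_2(a_2)f_3(a_3)$, this replaces the factor $f_s(a_s)$ by $a_s$.
\end{itemize}
Every run has the stated effect. A run exists whenever all the arguments of the $f_i$ that occur lie in $D$.

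\emph{The links.} Our list consists of the links of these programs, with $\kappa\in K\cup\{\pm1\}$:
\[
\begin{array}{ll@{\qquad}ll}
\textsf{check}:&\text{test }y\in W_{\{1,2,3\}}&\textsf{times}:&\textsf{read};\ y\gets x^Ny\\
\textsf{append}:&\textsf{push}_2;\ y\gets wy,\ w\in W_{\{1\}}&\textsf{over}:&\textsf{read};\ y\gets y/x^N\\
\textsf{right}:&\textsf{push}_2;\ \textsf{pop}_3&\textsf{times}':&\textsf{read};\ y\gets(1-x)^Ny\\
\textsf{left}:&\textsf{push}_3;\ \textsf{pop}_2&\textsf{times}_\kappa:&y\gets\kappa^Ny.
\end{array}
\]
Given $v_1,\dots,v_n,L_0,R_{n+1}\in\F^*$, define
\begin{gather*}
L_i=f_1(v_i)f_2(L_{i-1}),\qquad R_i=f_1(v_i)f_3(R_{i+1}),\\
Y(m,i)=m^Nf_1(v_i)f_2(L_{i-1})f_3(R_{i+1}).
\end{gather*}
For $i<n$, the link \textsf{right} acts by
\[
Y(m,i)\ \longmapsto\ m^Nf_2(L_i)f_3(R_{i+1})\ \longmapsto\ m^Nf_2(L_i)R_{i+1}=Y(m,i+1).
\]
Similarly \textsf{left} sends $Y(m,i)$ to $Y(m,i-1)$ for $i>1$. The four links in the second column multiply $m$ by $v_i$, $1/v_i$, $1-v_i$ and $\kappa$. The link \textsf{check} accepts $Y(m,i)$ only if $m=1$. If all $v_i,L_i,R_i$ lie in $D$, then all these steps have runs, including \textsf{check} when $m=1$.

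\emph{The chain.} Apply Lemma \ref{l:normal}, and call the resulting unknowns $v_1,\dots,v_n$. Begin the chain with \textsf{check} and $n-1$ copies of \textsf{append}. Every run of this part ends at $Y(1,n)$ for some $v\in D^n$ and some $L_0,R_{n+1}\in D$. For each equation \eqref{e:forms}, continue with links that visit its unknowns, multiply $m$ by its right side, and divide by its left side. Follow them by \textsf{check}. This takes $O(n)$ links for each equation.

If the chain has a realization, each \textsf{check} finds $m=1$, so $v$ solves the equations. Conversely, suppose that the original system is solvable. Since $\F$ is infinite, there is a solution $v\in D^n$. Each $L_i$ is an injective function of $L_0\in\F^*$, and each $R_i$ is an injective function of $R_{n+1}$. All but finitely many values of each of these two numbers therefore put every $L_i$ and $R_i$ in $D$. With such a choice every link has a run. By \eqref{e:real}, this proves the first statement.

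\emph{Ratio sets.} Let $S\subsetneq\F^*$ be the set of values of $u_1$ in the solutions of some system. After scaling, $1\notin S$. To the equations from Lemma \ref{l:normal} add $\omega=sU_1$, with a new unknown $s$. Then $u_1=(1-s)U_1$. Since $u_1\ne0$, the function $s=\omega/(\omega+u_1)$ is nonconstant, so the conclusion of the lemma still holds. Concatenate the programs of the chain, and then multiply $m$ by $1-s$ and by $U_1$. Finish with
\[
\text{guess }x;\quad y\gets y/x^N;\quad\text{test }y\in W_{\{1,2,3\}};\quad\text{swap}.
\]
The test forces $x=m=u_1$, and the division is allowed because $u_1\ne1$. The output set is $S$.
\end{proof}

\section{Codes}\label{s:code}

Storing several field elements in one by means of a polynomial was studied by Cornelissen \cite{Co} and Poonen \cite{Po}. The use of $p$-th powers and of $abc$-type inequalities for this purpose appears in \cite{Co}. Our programs need the product form \eqref{e:code}, so we give full proofs.

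\begin{lem}\label{l:imperfect}
Every imperfect field has a code.
\end{lem}
\begin{proof}
Let $p$ be the characteristic, let $t$ not be a $p$-th power, and put $N=p^3\ge8$. Then $t$ has degree $N$ over the subfield of $N$-th powers. Take $f_j=(t+X^N)^{2^{j-1}}$. The number \eqref{e:code} is the value at $t$ of
\[
m^N(T+a_1^N)(T+a_2^N)^2(T+a_3^N)^4,
\]
a polynomial of degree $7<N$ over that subfield. So it is nonzero and determines the polynomial. The leading coefficient gives $m^N$, and the binary digits of the multiplicities of the roots give each $a_j^N$. Finally, taking $N$-th powers is injective.
\end{proof}

\subsection{Codes from Heights}

Let $\F$ be a number field, or a function field in one variable over a field of characteristic zero. Each nonarchimedean place $\p$ has a normalized valuation $v_\p$ and a weight $d_\p>0$, which is the logarithm of its norm or its degree, respectively. Let $h$ be the logarithmic height relative to $\F$. We use the standard facts
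\[
\sum_\p d_\p\max(0,v_\p(z))\le h(z)=h(1/z)\quad(z\ne0),\qquad h(z-z')\le h(z)+h(z')+O(1),
\]
and that a fixed M\"obius transformation changes $h$ by $O(1)$.

\begin{definition}
The field $\F$ satisfies \emph{weak $abc$} if there is $\theta>0$ such that, for all $z\ne0,1$,
\begin{equation}\label{e:abc}
h(z)\le\theta\sum_{\p:\ v_\p(z)\ne0\text{ or }v_\p(1-z)\ne0}d_\p+O(1).
\end{equation}
\end{definition}

For function fields this is Mason's theorem, with $\theta=1$ \cite{Ma}. For number fields it is the $abc$ conjecture with some fixed exponent. Proofs have recently been announced \cite{AAC,Oabc}; we have not verified them and keep \eqref{e:abc} as a hypothesis. The next argument follows Nevanlinna's five-value theorem and its arithmetic counterpart, Langevin's treatment of the Erd\H os--Woods problem \cite{La}.

\begin{lem}\label{l:abc}
If $\F$ satisfies weak $abc$ and has finitely many roots of unity, then it has a code.
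\end{lem}
\begin{proof}
Fix an integer $n\ge10\theta$, put $B=18n$, and let
\[
g_j=\prod_{\alpha=1}^{3n}(X-\alpha)^{B^{3n(j-1)+\alpha-1}}\qquad(j=1,2,3).
\]
Let $N\ge B^{9n}$, and let $b_j,b_j'\in\F\setminus\{1,\dots,3n\}$ be such that $\prod_jg_j(b_j)/g_j(b_j')$ is an $N$-th power. Put $J=\{j:b_j\ne b_j'\}$. We claim that the elements $b_j,b_j'$ with $j\in J$ have height at most a constant $C$ independent of $N$.

Suppose $J\neq\emptyset$. Let $H$ be the largest of these heights, attained say at $b=b_i$, and put $b'=b_i'$. Discard the finitely many places at which one of $1,\dots,3n$ is not a unit. Let $Z$ be the set of remaining places with $v_\p(b-\alpha)>0$ for some $\alpha\in\{1,\dots,3n\}$. Each place of $Z$ has just one such $\alpha$. For $\alpha=2,5,\dots,3n-1$, apply \eqref{e:abc} to
\[
z=\frac{b-\alpha+1}{2(b-\alpha)},\qquad1-z=\frac{b-\alpha-1}{2(b-\alpha)}.
\]
Both are units at any remaining pole of $b$. So each remaining place counted in \eqref{e:abc} is a zero of one of $b-\alpha+1$, $b-\alpha$, $b-\alpha-1$. Adding the $n$ inequalities shows that $Z$ has total weight at least $10H-O(1)$.

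Call $\p$ \emph{bad} if, for one of the at most six elements $\beta=b_j,b_j'$ with $j\in J$, we have $v_\p(\beta)<0$ or $v_\p(\beta-\alpha)\ge B$ for some $\alpha$. The bad places have total weight at most
\[
6H+6\cdot3n\,(H+O(1))/B=7H+O(1).
\]
At any other place, the valuation of $\prod_{j\in J}g_j(b_j)$ is an integer in $[0,N)$ whose digits in base $B$ are the numbers $v_\p(b_j-\alpha)$, $j\in J$, together with zeros. The same holds for the $b_j'$. These two integers are congruent modulo $N$, so their digits agree. Thus at each place of $Z$ that is not bad, $b-\alpha$ and $b'-\alpha$ vanish for the same $\alpha$, and so does $b-b'$. It follows that
\[
3H-O(1)\le h(b-b')\le2H+O(1).
\]
None of the constants depends on $N$, so the claim is proved.

Enlarge $C$ to exceed the heights of $1,\dots,3n$. Choose a place $\p$, an element $t$ with $v_\p(t)=1$, and an integer $\ell$ with $\ell d_\p>C$. Let $N\ge\max(2\ell,B^{9n})$ be a prime that does not divide the number of roots of unity, so that $a\mapsto a^N$ is injective. For $a\ne0$ we have $v_\p(t^\ell a^N)\equiv\ell\pmod N$, and hence $h(t^\ell a^N)\ge\ell d_\p>C$.

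Put $f_j(X)=g_j(t^\ell X^N)$. These polynomials have no root in $\F^*$. If two values of \eqref{e:code} agree, the claim gives $t^\ell a_j^N=t^\ell a_j'^N$ for every $j$. So $a_j=a_j'$, and then $m=m'$.
\end{proof}

\subsection{Undecidability}

\begin{cor}\label{c:fg}
Let $\F$ be an infinite field generated by a finite set $\Sigma\supset\{0,1\}$, and suppose that $\F$ is not a number field. There is a finite list of links with known entries in $\Sigma$ such that no algorithm decides whether a chain $M$ of them has $\mr M\le2$. In particular, rank-two completion is undecidable at width three over $\F_2(t)$ and over $\Q(t)$, with known entries $0,1,t$.
\end{cor}
\begin{proof}
In positive characteristic $\F$ is imperfect, and Lemma \ref{l:imperfect} gives a code. In characteristic zero it is a function field in one variable over a finitely generated field and has finitely many roots of unity, so Lemma \ref{l:abc} gives a code.

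Solvability of polynomial equations is undecidable over every countable function field of positive characteristic that does not contain the algebraic closure of a finite field \cite[Theorem 1.1]{ES}. It is also undecidable over every finitely generated transcendental extension of $\Q$ \cite[Corollary 1.1.4]{MB}. After clearing denominators, such equations are systems over $\Sigma\setminus\{0\}$. Apply Theorem \ref{t:chain} and Lemma \ref{l:entries}.
\end{proof}

For $\Q$ we use two recent preprints. Solvability of polynomial equations over $\Q$ is undecidable \cite{OH10}, and a subset of $\Q$ is Diophantine exactly when it is recursively enumerable \cite[Corollary 1.2]{BB}. Together with Lemma \ref{l:abc}, Theorem \ref{t:chain} and Lemma \ref{l:entries}, they give the following.

\begin{cor}\label{c:q}
Assume that $\Q$ satisfies weak $abc$. Then rank-two completion over $\Q$ is undecidable for chains from a fixed finite list of links with known entries $0$ and $1$. The narrow subsets of $\Q^*$ are exactly the recursively enumerable ones.
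\end{cor}

\begin{rem}
Over $\R$ and $\mathbb C$ there is no code, for reasons of dimension. We do not know whether Theorem \ref{t:np} can be strengthened there to a polynomial-time equivalence with general polynomial systems.
\end{rem}

\begin{thebibliography}{99}
\bibitem{MC} R. Ma and S. Cheng, ``Decomposition approach for low-rank matrix completion,'' arXiv:1006.5252, 2010.
\bibitem{CJRW} N. Cohen, C. R. Johnson, L. Rodman, and H. J. Woerdeman, ``Ranks of completions of partial matrices,'' \emph{Oper. Theory Adv. Appl.}, vol. 40, 1989.
\bibitem{Pe} R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol. 16, 1996.
\bibitem{Sh} Y. Shitov, ``How hard is the tensor rank?'' arXiv:1611.01559, 2016.
\bibitem{Wo} H. J. Woerdeman, ``Minimal rank completions of partial banded matrices,'' \emph{Linear Multilinear Algebra}, vol. 36, 1993.
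\bibitem{Fr} E. C. Freuder, ``Complexity of $k$-tree structured constraint satisfaction problems,'' in \emph{Proc. AAAI}, 1990.
\bibitem{PW} S. A. Perles and O. Weinstein, ``Efficient algorithms for minrank and index coding for low-treewidth graphs,'' arXiv:2612.09939, 2026.
\bibitem{BBS} D. I. Bernstein, G. Blekherman, and R. Sinn, ``Typical and generic ranks in matrix completion,'' arXiv:1802.09513, 2018.
\bibitem{LV} M. Laurent and A. Varvitsiotis, ``A new graph parameter related to bounded rank positive semidefinite matrix completions,'' \emph{Math. Program.}, vol. 145, 2014.
\bibitem{Co} G. Cornelissen, ``Stockage diophantien et hypoth\`ese $abc$ g\'en\'eralis\'ee,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 328, 1999.
\bibitem{Po} B. Poonen, ``Multivariable polynomial injections on rational numbers,'' \emph{Acta Arith.}, vol. 145, 2010.
\bibitem{Ma} R. C. Mason, \emph{Diophantine Equations over Function Fields}. Cambridge University Press, 1984.
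\bibitem{AAC} L. Alp\"oge, Anonymous, and Claude, ``Effective Mordell and the $abc$ conjecture over number fields,'' Lean formalizations, 2026.
\bibitem{Oabc} OpenAI, ``The $abc$ conjecture,'' preprint, December 2026.
\bibitem{La} M. Langevin, ``Cas d'\'egalit\'e pour le th\'eor\`eme de Mason et applications de la conjecture $(abc)$,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 317, 1993.
\bibitem{ES} K. Eisentr\"ager and A. Shlapentokh, ``Hilbert's tenth problem over function fields of positive characteristic not containing the algebraic closure of a finite field,'' arXiv:1306.2669, 2013.
\bibitem{MB} L. Moret-Bailly, ``Elliptic curves and Hilbert's tenth problem for algebraic function fields over real and $p$-adic fields,'' \emph{J. Reine Angew. Math.}, vol. 587, 2005.
\bibitem{OH10} OpenAI, ``Hilbert's tenth problem over the rational numbers,'' preprint, 2026.
\bibitem{BB} M. Bhargava and A. Burungale, ``A Diophantine definition of $\mathbb Z$ in $\Q$,'' arXiv:2611.16130, 2026.
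\end{thebibliography}
\end{document}
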